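# Two-sided on-line performance bounds for distributed nonparametric regression, and their communication limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $S$ sensors that approximate a Regularization Network by average consensus and need to know how far their estimate is from the centralized one. Varagnolo, Pillonetto and Schenato proposed an upper bound on this distance whose confidence level is approximate. Assuming exact consensus and a shared random seed, we replace it with an interval of proven confidence, for every Mercer kernel and unknown $S$.

Let $N$ be the effective dimension and $L$ the maximal leverage. For i.i.d. locations, fixed confidence and $S\gtrsim\varepsilon^{-2}L\log(2+N)$, one extra consensus on $O(\varepsilon^{-2})$ scalars determines the distance in the regularized norm within a factor $1+O(\varepsilon)$. With $O(N)$ more scalars and logarithmically many rounds, the confidence level holds for every fixed data set. The same accuracy holds asymptotically in the $\mathcal L^2$ norm for polynomial eigenvalue decay, bounded eigenfunctions, Gaussian noise, a signal in the hypothesis space and $O(N)$ retained eigenfunctions. In that setting the earlier bound can be too large by a factor of order $\sqrt S$.

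Finally, for a kernel with $n$ cells, worst-case measurements and $S\sim cn\log n$, we determine the best ratio between the endpoints that one consensus round on $n^{o(1)}$ bits can achieve. Our algorithm comes arbitrarily close to it.

*Key words:* distributed learning, regularization networks, a posteriori bounds, consensus, random sketching, communication complexity

## 1 Introduction

A sensor network without a fusion center can reconstruct an unknown field by averaging a short summary of each measurement. This saves communication, but the result differs from the estimate that the complete data set would produce. Since no agent sees that data set, no agent can evaluate the loss directly. This paper studies how accurately the network can measure the loss, and how much it must communicate to do so.

### 1.1 Literature review

Our starting point is the main nonparametric result of Varagnolo, Pillonetto and Schenato [1, Algorithm 3 and Proposition 9]. There, a consensus on four scalars yields an upper bound on the distance from the centralized estimate. The proof replaces two moments by Monte Carlo surrogates and neglects the effect of conditioning on the law of the locations, so the confidence level is approximate. Tightness is examined only numerically.

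Bounds on this distance are used for parameter tuning in [2]. Rigorous bounds for the same estimators appear in [3], but they are a priori bounds on the Bayesian risk and do not measure the realized distance. Recent consensus schemes for Gaussian regression include [4,5].

The closest techniques come from numerical analysis. Smetana, Zahm and Patera [6] estimate errors by testing residuals against random vectors. Balabanov, Nouy and Pasco [7] study preconditioned residuals and assess the preconditioner by sketching a Hilbert–Schmidt norm. We borrow both ideas. Two-sided sketches for eigenvalues are studied in [8,9], and the randomized power method in [10]. For sketched ridge regression, [11] gives bootstrap error estimates with asymptotic coverage.

Comparing empirical and population operators through $N$ and $L$ is standard in learning theory [12,13]. Our concentration lemma uses the methods of [14,15], and our counting protocol is the one in [16]. Communication lower bounds for solving regression problems, or approximating their optimal value, are given in [17,18]. Ours adapt the indexing argument [19] and the hide-and-seek argument [20].

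### 1.2 Contribution

We strengthen [1, Proposition 9] in three ways.

First, Theorem 1 gives upper and lower bounds with a proven confidence level and an explicit width. They apply to any estimate shared by the sensors and need no prior bounds on $S$. In two of the three versions, the confidence level holds conditionally on all the data. The price is a random seed stored in the sensors off-line, and more than four scalars (Table 1).

Second, under the assumptions of Corollary 5, the bounds asymptotically match the true $\mathcal L^2$ distance within any prescribed factor greater than one. Proposition 6 gives an instance of those assumptions in which the bound of [1] diverges while the distance tends to zero.

Third, Theorem 7 shows that the sample sizes required by our one-round algorithms are necessary for a kernel with $n$ cells and worst-case measurements. For random locations and subpolynomial message length, the threshold is $n\log n$, and we find the exact optimal accuracy above it. For confidence on every data set, the threshold is $n^{2+o(1)}$. To our knowledge, no matching upper and lower bounds were known for this problem.

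As in [1], consensus is assumed to return exact averages. A *round* is one consensus on a vector. Section 2 fixes the setting and Section 3 presents the algorithm. Sections 4 and 5 treat its $\mathcal L^2$ accuracy and its optimality, and Section 6 concludes. Proofs are in the Appendix.

## 2 Nonparametric estimation over a network

### 2.1 Centralized scenario

Let $K\neq0$ be a Mercer kernel on a compact set $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$. Let $\mu$ be a probability measure with full support. The sensors know $K$, $\mu$, the positive eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, and the corresponding eigenfunctions $\phi_e$, orthonormal in $\mathcal L^2(\mu)$.

Sensor $i$ holds $(x_i,y_i)$. We speak of *random locations* when the $x_i$ are i.i.d. with law $\mu$. Until Section 4, nothing is assumed about the $y_i$. For $\gamma>0$, the centralized estimate is

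$$f_c:=\arg\min_{f\in\mathcal H_K}\sum_{i=1}^S(y_i-f(x_i))^2+\gamma\|f\|_K^2 .$$

Put $\rho:=\gamma/S$ and define the *regularized norm* by $\|f\|_\rho^2:=\|f\|_\mu^2+\rho\|f\|_K^2$. Let

$$d_e:=\frac{\lambda_e}{\lambda_e+\rho},\qquad D:=\operatorname{diag}(d_e),\qquad \Phi(x):=\big(\sqrt{d_e}\,\phi_e(x)\big)_e,\qquad \Phi_i:=\Phi(x_i).$$

The effective dimension and the maximal leverage are

$$N:=\operatorname{tr}D,\qquad L:=\sup_x\|\Phi(x)\|^2 .$$

They satisfy $N\le L\le\sup_xK(x,x)/\rho$. Unmarked norms are $\ell^2$ or operator norms, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

Every $f\in\mathcal H_K$ equals $\Phi(\cdot)^T\beta$ for a unique $\beta\in\ell^2$, and

$$\|f\|_\rho=\|\beta\|,\qquad\|f\|_\mu=\|D^{1/2}\beta\|,\qquad\rho\|f\|_K^2=\beta^T(I-D)\beta. \tag{1}$$

Define

$$G:=\frac1S\sum_i\Phi_i\Phi_i^T,\qquad M:=G-D,\qquad A:=I+M\succeq(1-d_1)I .$$

By (1), the coefficients $\beta_c$ of $f_c$ solve $A\beta_c=\frac1S\sum_iy_i\Phi_i$. For random locations, $\mathbb EM=0$.

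### 2.2 Distributed scenario

Let $\mathcal H_K^E:=\operatorname{span}(\phi_1,\dots,\phi_E)$. Given a guess $S_g$ of $S$, the estimator of [1] is

$$f_d:=\sum_{e\le E}\frac{\lambda_ez_e}{\lambda_e+\gamma/S_g}\,\phi_e,\qquad z_e:=\frac1S\sum_iy_i\phi_e(x_i).$$

We allow any estimate $f=\Phi(\cdot)^T\beta$ known to all the sensors, and we seek bounds on

$$\Delta_\mu:=\|f_c-f\|_\mu,\qquad\Delta_\rho:=\|f_c-f\|_\rho .$$

The bounds are built from the residual

$$r:=\frac1S\sum_i\big(y_i-f(x_i)\big)\Phi_i-(I-D)\beta=A(\beta_c-\beta). \tag{2}$$

Although $r$ may have infinitely many coordinates, each linear functional of $r$ costs only one scalar average.

## 3 Two-sided assessment of the estimates

### 3.1 The algorithm

Let $\psi(a):=a\log a-a+1$. For $t>0$, let $\overline a(t)$ be the root of $\psi(a)=t$ in $(1,\infty)$. Let $\underline a(t)$ be the root in $(0,1)$ if $t<1$, and zero otherwise.

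**Algorithm 1** (Two-sided on-line bounds)

*Off-line work.* Fix $\varepsilon,\delta\in(0,1)$ and an integer $k\ge8\log(8/\delta)$, and put

$$m:=\lceil2\varepsilon^{-2}\log(16/\delta)\rceil,\qquad m_0:=\lceil2\log_2(12/\delta)\rceil .$$

A shared seed, independent of the data, specifies the following mutually independent objects:

- standard Gaussian sequences $\xi_1,\dots,\xi_m$, indexed by $e$;
- arrays $\Xi,\Xi'$, each having $k$ independent standard Gaussian sequences as columns;
- a uniformly distributed unit vector $g\in\mathbb R^k$.

*On-line work.*

1. (distributed, alongside the computation of $f$) Each sensor draws $m_0$ private fair bits, and the bit vectors are averaged. Let $\widehat S$ be the least common multiple of the reduced denominators of the $m_0$ averages. From now on the sensors use $\widehat S$ as the value of $S$.

2. (distributed) Using (2), compute $\xi_j^Tr$ and $\xi_j^TD^{1/2}r$ for $j\le m$, and set
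$$q:=\Big(\frac1m\sum_j(\xi_j^Tr)^2\Big)^{1/2},\qquad p:=\Big(\frac1m\sum_j(\xi_j^TD^{1/2}r)^2\Big)^{1/2}.$$

3. Choose $a_-$ and $a_+$ by one of the following rules, and then replace $a_-$ by $\max(a_-,1-d_1)$.

   - *Rule 1* (local). Take $a_-=\underline a(t)$ and $a_+=\overline a(t)$, where $t:=\frac LS\log\frac{8(1+N)}\delta$.
   - *Rule 2* (distributed, in the round of step 2). Compute the $k\times k$ matrix
   $$W:=\frac1S\sum_i(\Xi^T\Phi_i)(\Xi'^T\Phi_i)^T-\Xi^TD\,\Xi' .$$
   Take $a_\pm=1\pm\widehat\eta$, where $\widehat\eta:=4\|W\|/k$.
   - *Rule 3* (distributed). Let $J:=\lceil\log_4(4\sqrt k/\delta)\rceil$. Compute $(W^TW)^Jg$ without forming $W$, using $2J$ rounds of $k$ scalars. Take $a_\pm=1\pm\widehat\eta$, where $\widehat\eta:=\frac8k\|(W^TW)^Jg\|^{1/(2J)}$.

4. (local) With $s_0:=\frac12(a_-^{-1}+a_+^{-1})$ and $s_1:=\frac12(a_-^{-1}-a_+^{-1})$, output
$$\ell_\rho:=\frac q{(1+\varepsilon)a_+},\qquad u_\rho:=\frac q{(1-\varepsilon)a_-},$$
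$$\ell:=\max\Big(0,\frac{s_0p}{1+\varepsilon}-\frac{s_1q}{1-\varepsilon}\Big),\qquad u:=\frac{s_0p+s_1q}{1-\varepsilon}.$$

All the Gaussian series above converge almost surely. Like the series in [1, Algorithm 3], they are evaluated locally. Write

$$\omega:=\frac{1+\varepsilon}{1-\varepsilon},\qquad\kappa:=\frac{a_+}{a_-}.$$

**Theorem 1** *Let $S\ge1$. Let $f\in\mathcal H_K$ be known to all the sensors. It may depend arbitrarily on the data, but not on the seed. Consider the relations*

$$\ell_\rho\le\Delta_\rho\le u_\rho=\omega\kappa\,\ell_\rho, \tag{3}$$

$$\frac{\Delta_\mu}\omega-\omega(\kappa-1)\Delta_\rho\;\le\;\ell\;\le\;\Delta_\mu\;\le\;u\;\le\;\omega\Delta_\mu+\omega(\kappa-1)\Delta_\rho. \tag{4}$$

*(a) With Rule 2 or 3, for every fixed data set, (3) and (4) hold together with probability at least $1-\delta$.*

*(b) With Rule 1 and random locations, there is an event $\Omega$, depending only on the locations, with $\mathbb P(\Omega)\ge1-\delta/2$. For every data set whose locations lie in $\Omega$, (3) and (4) hold together with probability at least $1-\delta/2$.*

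**Remark 2** For $f=f_d\ne0$, part (a) gives

$$\mathbb P\left(\frac\ell{\|f_d\|_\mu}\le\frac{\|f_c-f_d\|_\mu}{\|f_d\|_\mu}\le\frac u{\|f_d\|_\mu}\;\middle|\;\{x_i,y_i\}_{i=1}^S\right)\ge1-\delta .$$

This is a rigorous two-sided version of [1, (61)], and it remains true conditionally on any statistic of the data. Applying the theorem to the kernel truncated to $E$ eigenfunctions gives the corresponding version of [1, (60)]. Moreover, (3) implies $|f_c(x)-f(x)|\le\|\Phi(x)\|\,u_\rho$ for all $x$ simultaneously.

### 3.2 Complexity analysis

The sensors observe $\kappa$, so they know the ratio of the endpoints in (3). The next result says when this ratio is close to one.

**Corollary 3** *For each $\delta$ there is a constant $C_\delta$ with the following property. Suppose that the locations are random and $S\ge C_\delta\,\varepsilon^{-2}L\log(2+N)$. For Rules 2 and 3, suppose also that $k\ge C_\delta\,\varepsilon^{-2}LN/S$. Then $\kappa\le\omega$ with probability at least $1-\delta$. With the smallest admissible $k$, the costs are those in Table 1.*

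| rule | confidence holds for | extra rounds | scalars averaged |
|---|---|---|---|
| 1 | random locations, any measurements | $1$ | $O(\varepsilon^{-2})$ |
| 2 | every data set | $1$ | $O\big(\varepsilon^{-2}+\varepsilon^{-4}(LN/S)^2\big)$ |
| 3 | every data set | $O(\log(2+N))$ | $O(\varepsilon^{-2}+N)$ |

Table 1. Costs under the assumptions of Corollary 3, for fixed $\delta$.

## 4 Characterization of the bounds in the $\mathcal L^2$ norm

### 4.1 Bounds versus true distance

The width in (4) involves $\Delta_\rho$. We now show that measurement noise makes $\Delta_\rho$ comparable to $\Delta_\mu$, simultaneously for all estimates in $\mathcal H_K^E$. Throughout this section,

$$y_i=f_\mu(x_i)+\nu_i,\qquad f_\mu\in\mathcal H_K, \tag{5}$$

where the $\nu_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and independent of the locations.

**Theorem 4** *Assume (5) and let $\delta'\in(0,1)$. Fix locations such that $\|M\|\le\eta$, where $\eta>0$. Suppose that*

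$$V_E:=\sum_{e>E,\ d_e\ge6\eta}d_e^2>0 .$$

*Then, with probability at least $1-\delta'$ over the noise, every $f\in\mathcal H_K^E$ satisfies $\Delta_\rho\le\Gamma\Delta_\mu$, where*

$$\Gamma^2:=\max\Big(2,\frac1{d_E}\Big)+\frac{528\,\big(L+\gamma\|f_\mu\|_K^2/\sigma^2\big)}{\delta'^3\,V_E}.$$

**Corollary 5** *Assume (5), random locations, uniformly bounded eigenfunctions, and $\lambda_e\asymp e^{-\alpha}$ as a function of the index $e$, with $\alpha>1$. Let $S\to\infty$ with $f_\mu,\gamma,\sigma,\varepsilon,\delta$ fixed and $1\le E=O(S^{1/\alpha})$. Use Rule 1, or use Rule 2 or 3 with $kS^{1-2/\alpha}\to\infty$. Then any estimate $f\in\mathcal H_K^E$ as in Theorem 1 satisfies, with probability at least $1-\delta-o(1)$,*

$$(\omega^{-1}-o(1))\,\Delta_\mu\le\ell\le\Delta_\mu\le u\le(\omega+o(1))\,\Delta_\mu .$$

Here $N\asymp S^{1/\alpha}$, so the condition on $E$ reads $E=O(N)$. If $\alpha>2$, a constant $k$ suffices. One round on a constant number of scalars then gives both this accuracy and confidence on every data set.

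### 4.2 Comparison with the earlier bound

The bound $\overline d_{|dc|}$ of [1, (59)] adds the norms of the local residuals, so it cannot exploit cancellation between sensors. This has a polynomial cost.

**Proposition 6** *In the setting of Corollary 5, let $\mu$ be uniform on $[0,1]$. Let $\{\phi_e\}$ be the trigonometric basis, with equal eigenvalues for the sine and cosine of each frequency. Let $E\asymp S^{1/\alpha}$ and $S_g\asymp S$. Then*

$$\|f_c-f_d\|_\mu=O_{\mathbb P}\big(\sqrt{E/S}\big),$$

*whereas, for some constant $c>0$ and with probability tending to one,*

$$\|f_d\|_\mu\,\overline d_{|dc|}(\delta)\ge c\sqrt E .$$

## 5 Limits of one-round protocols

Consider the *cell model*: $\mathcal X=\{1,\dots,n\}$, $\mu$ is uniform, $K(x,x')=\mathbf 1\{x=x'\}$, and $\gamma>0$ is fixed. Then

$$\phi_e=\sqrt n\,\mathbf 1_{\{e\}},\qquad d_e=d:=\frac S{S+\gamma n},\qquad L=N=dn .$$

A *probe* is a measurement vector in which one sensor, located in a cell $e>n/2$, reads 1 and all the others read 0. For $E\le n/2$, every probe gives $z=0$ and $f_d=0$, so the estimation round reveals nothing. If $n(e)$ is the number of sensors in the probed cell, the distance to be bounded is

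$$\Delta_\mu=\|f_c-f_d\|_\mu=\frac1{\sqrt n\,(n(e)+\gamma)}. \tag{6}$$

In a *one-round protocol*, $S$ is known. Sensor $i$ computes a message in $\{-V,\dots,V\}^b$, with $V,b\ge1$, as an arbitrary function of $i,x_i,y_i$ and a shared seed. The output $[\ell,u]$ is a function of the seed and the sum of the messages. The *length* of the protocol is $B:=b\log_2(2SV+1)$, the number of bits needed to write that sum.

Fix $R>1$ and $\delta\in(0,1/3)$. We distinguish two requirements, corresponding to the two parts of Theorem 1.

- A protocol is *$R$-accurate* if, for random locations, $\mathbb P(\ell\le\Delta_\mu\le u\le R\ell)\ge1-\delta$. This must hold for every way, possibly randomized, of choosing the probe from the locations independently of the seed. If no probe exists, all readings are zero.
- A protocol is *$R$-safe* if two conditions hold. First, $\mathbb P(\ell\le\Delta_\mu\le u)\ge1-\delta$ for all fixed locations and probes. Second, $\mathbb P(u\le R\ell)\ge1-\delta$ when sensor 1 is the probe, in any given cell $e>n/2$, and the other locations are random.

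**Theorem 7** *In the cell model, the following statements hold for all sufficiently large $n$.*

*(a) Let $S=\lceil cn\log n\rceil$ with $c>0$ fixed, and define*

$$R^*(c):=\frac{\overline a(1/c)}{\underline a(1/c)},$$

*so that $R^*(c)=\infty$ for $c\le1$. If $R>R^*(c)$, a quantized version of Algorithm 1 with Rule 1 is $R$-accurate and has length $O(\log n)$. If $R<R^*(c)$, every $R$-accurate one-round protocol has length at least $n^\vartheta$, where $\vartheta=\vartheta(c,R)>0$.*

*(b) If $S/n^2\to\infty$, a quantized version of Algorithm 1 with Rule 2 is $R$-safe and has length $O(\log S)$. If $S/n\to\infty$, every $R$-safe one-round protocol satisfies*

$$B\ge\frac{(1-3\delta)^2}{32}\,\frac{n^2}S .$$

In this model, therefore, the limiting ratio $\kappa=R^*(c)$ of Rule 1 cannot be improved by any one-round protocol of length $n^{o(1)}$, even with nonlinear messages and sensor identifiers.

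## 6 Conclusions

A network with a shared seed can bound its distance from the centralized Regularization Network from both sides, with proven confidence and without knowing its own size. With enough random locations, the bounds are nearly equal in the regularized norm. Under the assumptions of Corollary 5, they are nearly equal in $\mathcal L^2(\mu)$ as well.

Three questions remain open. We do not prove a purely multiplicative $\mathcal L^2$ guarantee for arbitrary measurements. Our lower bounds cover only one round and the cell model. Finally, for $n\log n\ll S\ll n^2$, the cost of Rule 2 is of the order of the square of the lower bound in Theorem 7(b), up to a logarithmic factor.

## A Appendix

We use the standard Chernoff bounds for the norm $\chi_m$ of a standard Gaussian vector in $\mathbb R^m$:

$$\mathbb P\big(\chi_m\ge(1+\varepsilon)\sqrt m\big)\le\exp(-m\varepsilon^2/2),\qquad\mathbb P\big(\chi_m\le(1-\varepsilon)\sqrt m\big)\le\exp(-m\varepsilon^2/2). \tag{A.1}$$

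Except in Lemma A.1, all quantities refer to a run of the algorithm with the true $S$.

**Lemma A.1** $\mathbb P(\widehat S\ne S)\le\delta/4$.

*Proof.* Let $Y_1,\dots,Y_{m_0}$ be the sums of the bits. Then $\widehat S=S/\gcd(S,Y_1,\dots,Y_{m_0})$. An error therefore requires a prime $v$ that divides $S$ and every $Y_j$.

Condition on all but $v-1$ of the bits in $Y_j$. Exactly one value of the sum of the remaining bits makes $Y_j$ divisible by $v$. That value has probability at most $v^{-1/2}$: this is immediate for $v=2$, and for odd $v$ it follows from $\binom{2l}l4^{-l}\le(2l+1)^{-1/2}$. Since $m_0\ge4$, the error probability is at most

$$\sum_{v\ge2}v^{-m_0/2}\le2^{-m_0/2}\sum_{v\ge2}\frac4{v^2}\le3\cdot2^{-m_0/2}\le\frac\delta4.\qquad\square$$

**Lemma A.2** *For random locations, the event $\Omega:=\{\underline a(t)I\preceq A\preceq\overline a(t)I\}$ has probability at least $1-\delta/2$. Both $\underline a(t)$ and $\overline a(t)$ are within $\eta_0:=\sqrt{2t}+t$ of 1.*

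*Proof.* First compress all operators to finitely many leading coordinates. Put

$$\tau:=S/L,\qquad X_i:=\Phi_i\Phi_i^T/L,\qquad\varphi(s):=\exp(s)-1-s\ge0 .$$

Since $0\preceq X_i\preceq I$, for every real $\theta$ we have $\mathbb E\exp(\theta X_i)\preceq I+(\exp\theta-1)D/L$. Hence $\log\mathbb E\exp(\theta X_i)\preceq(\exp\theta-1)D/L$.

For independent symmetric random matrices $Y_i$, [14, Lemma 3.4] states that

$$\mathbb E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb E\exp Y_i\Big).$$

Apply this to the matrices $\theta X_i$ and the deterministic summand $-\theta\tau D$. We obtain $\mathbb E\operatorname{tr}\exp(\theta\tau M)\le\operatorname{tr}\exp(\tau\varphi(\theta)D)$. Using $\mathbb EM=0$, $0\preceq D\preceq I$ and convexity,

$$\mathbb E\operatorname{tr}\varphi(\theta\tau M)\le\operatorname{tr}\big[\exp(\tau\varphi(\theta)D)-I\big]\le N\exp(\tau\varphi(\theta)).$$

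Let $a>0$ be a root of $\psi(a)=t$. Take $\theta=\log a$ and $s=\tau(a-1)\log a$. Then $s=\tau\varphi(\theta)+\tau t$, so $s\ge\tau t>2$.

Suppose that $A$ has an eigenvalue above $a$ (when $a>1$) or below $a$ (when $a<1$). Then $\theta\tau M$ has an eigenvalue above $s$. By Markov's inequality, this has probability at most

$$\frac{N\exp(s-\tau t)}{\varphi(s)}\le\frac{N\exp(-\tau t)}{1-3\exp(-2)}\le2N\exp(-\tau t)\le\frac\delta4 .$$

These events increase with the number of coordinates, so the bound passes to the full operator. If $t\ge1$, the lower inequality in $\Omega$ is trivial.

The last assertion follows from $\psi(1-v)\ge v^2/2$ on $[0,1)$ and $\psi(1+v)\ge v^2/(2+2v/3)$ on $[0,\infty)$. $\square$

**Lemma A.3** *With Rule 2 or 3, for every fixed data set,*

$$\mathbb P(\widehat\eta\ge\|M\|)\ge1-\delta/2,\qquad\mathbb E\,\widehat\eta\le8\|M\|+16\|M\|_F/\sqrt k .$$

*For random locations, $\mathbb E\|M\|_F^2\le LN/S$.*

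*Proof.* We have $W=\Xi^TM\Xi'$, where $M$ is symmetric and Hilbert–Schmidt. Take a unit eigenvector $v$ of $M$ whose eigenvalue has modulus $\|M\|$. Then $\|M\Xi'\|\ge\|M\|\,\|v^T\Xi'\|$.

Given $\Xi'$, apply $W$ to a leading right singular vector of $M\Xi'$. This yields $\|W\|\ge\|M\|\chi_k\chi_k'$, where both factors have the law of $\chi_k$. By (A.1),

$$\mathbb P\big(\|W\|<k\|M\|/4\big)\le2\exp(-k/8)\le\delta/4 .$$

This proves the first claim for Rule 2.

For Rule 3, let $w$ be a leading right singular vector of $W$. Then

$$\|W\|\,|w^Tg|^{1/(2J)}\le\|(W^TW)^Jg\|^{1/(2J)}\le\|W\| .$$

The density of $w^Tg$ is at most $\sqrt{k/(2\pi)}$, so $\mathbb P(|w^Tg|<4^{-J})\le4^{-J}\sqrt k\le\delta/4$. Outside this event, $\widehat\eta\ge4\|W\|/k$. This proves the first claim for Rule 3.

Under both rules, $\widehat\eta\le8\|W\|/k$. For a standard Gaussian matrix $Y$ and fixed matrices $P,Q$, [21, Proposition 10.1] gives

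$$\mathbb E\|PYQ\|\le\|P\|\|Q\|_F+\|P\|_F\|Q\| .$$

Apply this first to $\Xi$ and then to $\Xi'$:

$$\mathbb E\|W\|\le\sqrt k\,\mathbb E\|M\Xi'\|+\mathbb E\|M\Xi'\|_F\le k\|M\|+2\sqrt k\,\|M\|_F .$$

The infinite-dimensional case follows by truncating $M$ in Hilbert–Schmidt norm.

Finally, independence of the locations gives $\mathbb E\|M\|_F^2\le\mathbb E\|\Phi_1\|^4/S\le LN/S$. $\square$

**Proof of Theorem 1:** Given the data and $f$, the variables $q$ and $p$ have the laws of $\|r\|\chi_m/\sqrt m$ and $\|D^{1/2}r\|\chi_m/\sqrt m$. By (A.1), with probability at least $1-\delta/4$,

$$\big|q-\|r\|\big|\le\varepsilon\|r\|,\qquad\big|p-\|D^{1/2}r\|\big|\le\varepsilon\|D^{1/2}r\|. \tag{A.2}$$

The inequality $a_-I\preceq A\preceq a_+I$ holds on $\Omega$ under Rule 1. Under Rules 2 and 3, Lemma A.3 shows that it holds with probability at least $1-\delta/2$. By Lemmas A.1 and A.2, it remains only to derive (3) and (4) from this inequality and (A.2).

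By (1) and (2), $\Delta_\rho=\|A^{-1}r\|$ lies between $\|r\|/a_+$ and $\|r\|/a_-$. This gives (3).

Next, $\Delta_\mu=\|D^{1/2}A^{-1}r\|$, $\|A^{-1}-s_0I\|\le s_1$ and $\|D\|\le1$. Therefore

$$\big|\Delta_\mu-s_0\|D^{1/2}r\|\big|\le s_1\|r\| .$$

Together with (A.2), this gives $\ell\le\Delta_\mu\le u$, and also

$$u\le\omega\big(s_0\|D^{1/2}r\|+s_1\|r\|\big)\le\omega\Delta_\mu+2\omega s_1\|r\|,$$

$$\ell\ge\omega^{-1}s_0\|D^{1/2}r\|-\omega s_1\|r\|\ge\omega^{-1}\Delta_\mu-2\omega s_1\|r\| .$$

Since $2s_1\|r\|\le2s_1a_+\Delta_\rho=(\kappa-1)\Delta_\rho$, (4) follows. $\square$

**Proof of Corollary 3:** It suffices that $\widehat S=S$ and $|a_\pm-1|\le\varepsilon$. Under Rule 1, the second condition holds as soon as $\eta_0\le\varepsilon$.

Under Rules 2 and 3, Lemmas A.2 and A.3 give

$$\mathbb E[\widehat\eta\,\mathbf 1_\Omega]\le8\eta_0+16\sqrt{LN/(kS)} .$$

For $C_\delta$ large, $\eta_0\le\varepsilon$ and the right side is at most $\varepsilon\delta/4$. By Markov's inequality and Lemma A.1, the total failure probability is at most $\delta/2+\delta/4+\delta/4$.

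The three rules use $m_0+2m$ scalars, plus $0$, $k^2$ and $2Jk$ respectively. The smallest admissible $k$ is $O(1+\varepsilon^{-2}LN/S)$, which is $O(1+N/\log(2+N))$ by the assumption on $S$. Thus $J=O(\log(2+N))$ and $Jk=O(1+N)$. $\square$

**Proof of Theorem 4:** Since $V_E>0$, we have $\eta\le1/6$. In particular, $\frac45I\preceq A^{-1}\preceq\frac43I$. Let $\beta_\mu$ be the coefficients of $f_\mu$, and let $\overline\nu:=\frac1S\sum_i\nu_i\Phi_i$. Then

$$\beta_c-\beta_\mu=A^{-1}\big(\overline\nu-(I-D)\beta_\mu\big). \tag{A.3}$$

Here $\overline\nu\sim\mathcal N(0,\sigma^2G/S)$, so $\mathbb E\|\overline\nu\|^2\le\sigma^2L/S$. By (1), $\|(I-D)\beta_\mu\|^2\le\rho\|f_\mu\|_K^2$.

*Upper bound on $\Delta_\rho$.* Let $P$ project onto the coordinates with $e>E$ and $d_e<1/2$. Every $f\in\mathcal H_K^E$ vanishes on these coordinates. On all the others, $1/d_e\le\max(2,1/d_E)$. Hence

$$\Delta_\rho^2\le\max(2,1/d_E)\,\Delta_\mu^2+\|P\beta_c\|^2. \tag{A.4}$$

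By (1), $\|P\beta_\mu\|^2\le2\rho\|f_\mu\|_K^2$. With probability at least $1-\delta'/2$, we have $\|\overline\nu\|^2\le2\sigma^2L/(\delta'S)$. On that event, (A.3) yields

$$\|P\beta_c\|^2\le\Big(\big(\sqrt2+\tfrac43\big)\sqrt\rho\,\|f_\mu\|_K+\tfrac43\|\overline\nu\|\Big)^2\le\frac{16\,(\gamma\|f_\mu\|_K^2+\sigma^2L)}{\delta'S}. \tag{A.5}$$

*Lower bound on $\Delta_\mu$.* Let $Y$ be the finite Gaussian vector with entries $\sqrt{d_e}\,\beta_{c,e}$, where $e$ ranges over the indices in the sum defining $V_E$. Then $\Delta_\mu\ge\|Y\|$ for every $f\in\mathcal H_K^E$.

For such an index $e$, let $w$ be the $e$-th column of $A^{-1}$. Since $G\succeq D-\eta I$ and $d_e\ge6\eta$,

$$\frac S{\sigma^2}\operatorname{var}(\beta_{c,e})=w^TGw\ge d_ew_e^2-\eta\|w\|^2\ge\frac{16}{25}d_e-\frac{16}9\eta\ge\frac{d_e}3 .$$

Thus $T:=\operatorname{tr}\operatorname{var}(Y)\ge\sigma^2V_E/(3S)$.

Let $\sigma_j^2$ be the eigenvalues of $\operatorname{var}(Y)$. Whatever the mean of $Y$, for $v>0$ we have

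$$\mathbb E\exp(-v\|Y\|^2)\le\prod_j(1+2v\sigma_j^2)^{-1/2}\le(1+2vT)^{-1/2}.$$

Markov's inequality with $v=1/(2sT)$ gives $\mathbb P(\|Y\|^2\le sT)\le\exp(1/2)\sqrt s$. Take $s=\delta'^2/11$. Then, with probability at least $1-\delta'/2$,

$$\Delta_\mu^2\ge\|Y\|^2\ge\frac{\delta'^2\sigma^2V_E}{33\,S}.$$

Combining this with (A.4) and (A.5) proves the theorem. $\square$

**Proof of Corollary 5:** The assumptions give $L\asymp N\asymp S^{1/\alpha}$. Apply Lemma A.2 with $1/S$ in place of $\delta$. It provides a deterministic sequence $\eta\to0$ such that $\|M\|\le\eta$ with probability $1-o(1)$. Since $t\to0$ and, for Rules 2 and 3, $LN/(kS)\to0$, Lemmas A.2 and A.3 show that $\kappa\to1$ in probability.

Choose $C$ with $E\le CS^{1/\alpha}$. For $e\le2CS^{1/\alpha}$, the numbers $d_e$ are bounded below by a positive constant. Hence $1/d_E=O(1)$ and $V_E\gtrsim S^{1/\alpha}$, so Theorem 4 gives $\Gamma=O(\delta'^{-3/2})$.

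Let $\delta'\to0$ slowly enough that $(\kappa-1)\Gamma\to0$ in probability. Substituting $\Delta_\rho\le\Gamma\Delta_\mu$ into (4) gives the result. $\square$

**Proof of Proposition 6:** Write $f_\mu=\sum_eb_e\phi_e$. For $e\le E$, the coefficient of $\phi_e$ in $f_d$ has variance $O(1/S)$ and squared bias at most $(\gamma/S_g)b_e^2/\lambda_e$. Its weight in $\|\cdot\|_\rho^2$ is $1/d_e=O(1)$. The indices $e>E$ contribute at most $(\lambda_{E+1}+\rho)\|f_\mu\|_K^2=O(1/S)$. Therefore

$$\mathbb E\|f_d-f_\mu\|_\rho^2=O(E/S).$$

Since $\|M\|\to0$ in probability, (A.3) gives $\|f_c-f_\mu\|_\rho=O_{\mathbb P}(\sqrt{E/S})$. The first claim follows.

Because $G\preceq A$, we also have

$$\frac1S\sum_i\big(f_d(x_i)-f_\mu(x_i)\big)^2\le\|A\|\,\|f_d-f_\mu\|_\rho^2\to0$$

in probability. Thus $\frac1S\sum_i|y_i-f_d(x_i)|$ converges in probability to $\sigma\sqrt{2/\pi}$.

By [1, (51), (54), (59)] and $S_{\max}\ge S$,

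$$\|f_d\|_\mu\,\overline d_{|dc|}(\delta)\ge\frac1\gamma\sum_i|y_i-f_d(x_i)|\Big(\sum_{e>E}\lambda_e^2\phi_e(x_i)^2\Big)^{1/2}.$$

Pairing sines with cosines shows that the square root is $\gtrsim E^{1/2-\alpha}$, uniformly in $x_i$. Since $SE^{1/2-\alpha}\asymp\sqrt E$, the second claim follows. $\square$

**Proof of Theorem 7:**

*Upper bounds.* Run Algorithm 1 with $f=0$, known $S$, failure level $\delta/2$, and constant $\varepsilon$ and $k$. In both regimes, $d\to1$. For a probe, $\|r\|=\sqrt{dn}/S$ and $p=\sqrt d\,q$.

With probability $1-o(1)$, all $O(n)$ Gaussian entries of the seed have modulus at most $n$. Every message entry then has modulus at most $n^3$. Clip the entries at $\pm n^3$ and round them to multiples of $S^{-2}$. The resulting length is $O(\log S)$.

Rounding changes $p$, $q$ and $\|W\|/k$ by at most $S^{-2}=o(\|r\|)$. Coverage is therefore preserved if we use $2\varepsilon$ in step 4 and add $4S^{-2}$ to $\widehat\eta$. Let $\omega$ now correspond to $2\varepsilon$. Whenever the denominator is positive,

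$$\frac u\ell=\omega\,\frac{s_0p+s_1q}{s_0p-\omega s_1q}.$$

Here $p/q\to1$ in probability. At $p=q$ and $\omega=1$, the right side equals $\kappa$.

In case (a), $t\to1/c<1$, so $\kappa\to R^*(c)$. In case (b), $LN/S\to0$, so Lemma A.3 and $\|M\|\le\|M\|_F$ give $\kappa\to1$ in probability. By symmetry of the cells, fixing $x_1$ does not change the law of the unquantized $\widehat\eta$. A sufficiently small $\varepsilon$ now proves both upper bounds.

*Lower bound in (a).* Since $R<R^*(c)$, there are $0<a_0<a_1$ with $a_1/a_0>R$ and $c\psi(a_j)<1$ for $j=0,1$. Put $k_j:=\lfloor a_jc\log n\rfloor$. Choose $\vartheta>0$ with $2\vartheta<1-c\max_j\psi(a_j)$, and let $h:=\lceil n^{2\vartheta}\rceil$.

Stirling's formula gives

$$\pi_j:=\mathbb P\big(n(e)=k_j\big)=(1+o(1))\exp(-S/n)\frac{(S/n)^{k_j}}{k_j!}=n^{-c\psi(a_j)+o(1)}.$$

Two given cells both contain exactly $k_j$ sensors with probability

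$$\frac{S!}{(k_j!)^2(S-2k_j)!}\,n^{-2k_j}\Big(1-\frac2n\Big)^{S-2k_j}=(1+o(1))\,\pi_j^2 .$$

Let $\Omega'$ be the event that, for both $j=0$ and $j=1$, at least $h$ cells $e>n/2$ contain exactly $k_j$ sensors. By Chebyshev's inequality, $\mathbb P(\Omega')\to1$. Outside $\Omega'$, choose the probe arbitrarily. From now on, condition on $\Omega'$.

Draw independent fair bits $Z=(Z_1,\dots,Z_h)$. For $l=1,\dots,h$, select $e_l$ uniformly among the cells above $n/2$ that contain $k_{Z_l}$ sensors and have not yet been selected. Then select a sensor $i_l$ uniformly in cell $e_l$. Let $U:=(e_l,i_l)_{l\le h}$.

Given $Z$, the law of $U$ is invariant under permutations of the cells above $n/2$ and under permutations of the sensors. It is therefore uniform over lists of distinct such cells and distinct sensors. Hence $U$ is independent of $Z$.

Draw $T$ uniformly from $\{1,\dots,h\}$, independently of everything else, and let sensor $i_T$ be the probe. Let $\Sigma$ be the sum of the messages that would be sent if all readings were zero. The actual sum differs from $\Sigma$ only through the message of sensor $i_T$, whose location is $e_T$. The output is therefore a function of $(\Sigma,U,T,\text{seed})$.

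By (6), the two possible distances have ratio $(k_1+\gamma)/(k_0+\gamma)$, which exceeds $R$ for large $n$. A successful interval contains only the correct one, and so determines $Z_T$. The resulting decoder errs with probability at most $\delta/\mathbb P(\Omega')\le1/3$.

Measure entropy in bits, and let $H_2$ be the binary entropy function. Fano's inequality and the concavity of $H_2$ give

$$B\ge I(Z;\Sigma\mid U,\text{seed})\ge h-\sum_{l=1}^hH(Z_l\mid\Sigma,U,\text{seed})\ge h\big(1-H_2(1/3)\big).$$

For large $n$, this is at least $n^\vartheta$.

*Lower bound in (b).* Here information is measured in nats. Split sensors $2,\dots,S$ into at most $2S/n$ groups of at most $n$ sensors each. Let $\Sigma_j$ be the sum of the messages of group $j$, all of whose readings are zero.

Let $P_0$ be the law of $(\text{seed},(\Sigma_j)_j)$ when these sensors have random locations. Let $P_e$ be its law when their locations are i.i.d. uniform outside cell $e$.

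Place the probe, sensor 1, in a cell $e>n/2$, and consider the event

$$u<\frac1{\sqrt n\,(1+\gamma)}.$$

Under $P_e$ we have $n(e)=1$, so this event has probability at most $\delta$. Under $P_0$ we have $n(e)\ge S/(2n)$ with probability $1-o(1)$. By (6), the two safety conditions and $S/n\to\infty$, the event then has probability at least $1-2\delta-o(1)$. Pinsker's inequality gives, for large $n$ and all $e>n/2$,

$$\mathrm{KL}(P_e\|P_0)\ge(1-3\delta)^2. \tag{A.6}$$

Under random locations, let $Z_{j,e}$ indicate that group $j$ has no sensor in cell $e$. Then $\mathbb P(Z_{j,e}=1)\ge(1-1/n)^n\ge1/4$. Given the seed, the groups are independent under both laws, and $P_e$ is obtained by conditioning each group on $Z_{j,e}=1$. Mutual information is the average divergence of the conditional laws from the unconditional law. Therefore

$$\mathrm{KL}(P_e\|P_0)\le4\sum_jI(\Sigma_j;Z_{j,e}\mid\text{seed}). \tag{A.7}$$

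The cell counts of a group of size $s\le n$ are distributed as independent Poisson variables of mean $s/n$, conditioned on having sum $s$. The conditioning event has probability at least $1/(3\sqrt s)$. Hence the law of $Z_j:=(Z_{j,e})_e$ has divergence at most $\log(3\sqrt n)$ from a product law. Among product laws, the product of the marginals minimizes this divergence, so

$$\sum_eH(Z_{j,e})-H(Z_j)\le\log(3\sqrt n).$$

By subadditivity of conditional entropy,

$$\sum_eI(\Sigma_j;Z_{j,e}\mid\text{seed})\le\log(3\sqrt n)+I(\Sigma_j;Z_j\mid\text{seed})\le\log(3\sqrt n)+B\log2\le2B .$$

The last step uses $B\ge\log_2(2n)$. Summing (A.6) and (A.7) over $e>n/2$ now gives

$$\frac n2(1-3\delta)^2\le4\cdot\frac{2S}n\cdot2B,$$

which is the stated bound. $\square$
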